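\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{Optimal asymptotic covariance for the Stochastic Order Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic order oracle reveals only which of two points is better for one random realization of the objective. We determine, including the leading constant, how accurately $n$ such comparisons can locate the minimizer of a smooth strongly convex function under additive gradient noise. We give an asymptotically normal algorithm that needs no knowledge of the function or the noise law, and we prove a matching lower bound for all adaptive algorithms. For spherically symmetric noise, its mean squared error is asymptotically $\kappa^{-2}(\tr H^{-1})^2/n$, where $H$ is the Hessian at the minimizer and $\kappa$ depends only on the noise. The corresponding constant for Ruppert--Polyak averaging is $d\kappa^{-2}\tr H^{-2}$, which is up to $d$ times larger; this value corrects a formula of Smirnov et al. Our constant is optimal for every spherically symmetric noise $\xi$ with $\E\|\xi\|^{-1}<\infty$ in dimension $d\ge4$. In dimension $3$ it is optimal exactly when $\|\xi\|$ has no atom at its maximum.
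\end{abstract}

\section{Introduction}

In many learning problems the objective can be neither differentiated nor evaluated, but two candidates can be ranked. Learning from human preferences is the standard example. Each answer is a single bit, and it is random because it depends on who was asked. When answers are expensive, the constant in the convergence rate matters, since it is proportional to the number of answers needed.

We study the problem
\[
\min_{x\in\R^d} f(x),\qquad f(x,\xi)=f(x)+\langle \xi,x\rangle,\qquad d\ge2,
\]
where $f$ is smooth and strongly convex. One oracle call compares $f(x,\xi)$ with $f(y,\xi)$ for a fresh random $\xi$. Lobanov et al.~\cite{lobanov} proved asymptotic normality of a random-direction method for this oracle. Smirnov et al.~\cite{smirnov} applied Ruppert--Polyak averaging to reduce its covariance. Both works analyse one recursion under spherically symmetric noise. We ask what the best of all algorithms can achieve.

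\subsection{Our Contribution}
\begin{itemize}
\item For any positive definite quadratic loss we construct an asymptotically normal algorithm with an explicit covariance (Theorem~\ref{t:upper}). It needs neither spherical symmetry nor any moment of the noise. Its asymptotic risk is never larger than that of Ruppert--Polyak averaging. The gain approaches a factor $d$ for spherical noise and is unbounded in general (Lemma~\ref{l:compare}). For spherical noise we also give a finite-sample bound with the same leading term.
\item We prove a local minimax lower bound with the same constant, valid for all adaptive algorithms and arbitrary pairs of query points (Theorem~\ref{t:lower}).
\item We find the local minimax constant for every noise law allowed in~\cite{smirnov} when $d\ge3$. There is exactly one exceptional case, and in it the constant is zero (Theorem~\ref{t:edge} and Corollary~\ref{c:all}).
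\item We show that the covariance stated in the main theorem of~\cite{smirnov} is too small by a factor greater than $d$, and we prove the correct formula (Theorem~\ref{t:avg}). Our comparisons refer to the corrected value.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{s:main} describes the oracle and the algorithms, and states the results. Section~\ref{s:num} evaluates the constants on examples. All proofs are in Appendix~\ref{s:proofs}.

\subsection{Main assumptions and notations}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Sp$ for the unit sphere of $\R^d$, $B(x,r)$ for a closed ball, and $b_1,\dots,b_d$ for the coordinate vectors. The minimizer of $f$ is $x^*$, and $H=\nabla^2f(x^*)$. Errors are measured by $\|x\|_W^2=x^TWx$, where the user chooses $W\succ0$. Convergence in law is written $\Rightarrow$. For $e\in\Sp$, put
\[
m_e(t)=\E\sign\bigl(t+\langle\xi,e\rangle\bigr).
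\]
This is a nondecreasing function of $t$.

\begin{assum}\label{a:f}
The function $f$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, with $\mu>0$.
\end{assum}

\begin{assum}\label{a:noise}
The noise vectors of different calls are i.i.d., and no projection $\langle\xi,e\rangle$ has an atom. There is a continuous function $\kappa:\Sp\to(0,\infty)$ such that $m_e(t)/t\to\kappa(e)$ as $t\to0$, uniformly in $e$.
\end{assum}

Thus $\kappa(e)$ is twice the density of $\langle\xi,e\rangle$ at its median $0$. The next assumption is used only for the lower bound.

\begin{assum}\label{a:edge}
The functions $m_e$ have a common Lipschitz constant, and their derivatives have versions such that
\begin{itemize}
\item[(i)] $m_e'(t)\to\kappa(e)$ as $t\to0$, uniformly in $e$;
\item[(ii)] $\omega_0(\sigma):=\sup\{m_e'(t):e\in\Sp,\ |m_e(t)|\ge1-\sigma\}\to0$ as $\sigma\downarrow0$.
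\end{itemize}
\end{assum}

Every nondegenerate centered Gaussian law satisfies Assumptions~\ref{a:noise} and~\ref{a:edge}. Two of our statements also use the regularity condition
\begin{equation}\label{e:R}\tag{R}
\|\nabla^2f(x)-H\|\le C\|x-x^*\|,\qquad |m_e(t)-\kappa(e)t|\le Ct^2\qquad\text{for all }x,e,t.
\end{equation}

We call the noise \emph{spherical} if it is i.i.d.\ and spherically symmetric, with $\alpha=\E\|\xi\|^{-1}<\infty$. This includes the settings of \cite{lobanov,smirnov}. Let $\Delta\in(0,\infty]$ be the essential supremum of $\|\xi\|$. For $e$ uniform on $\Sp$, let $c_d=\sqrt d\,\E|\langle e,b_1\rangle|<1$. This is the constant called $c$ in those papers.

\subsection{Related Works}

The closest works are \cite{lobanov,smirnov}, whose results are recalled in Section~\ref{s:base}. They build on Polyak and Tsypkin~\cite{pt}, Polyak and Juditsky~\cite{pj}, and Saha et al.~\cite{saha}. More recent papers on noisy comparisons \cite{bakkali,chayti,csx} bound the order of the query complexity under various noise models. We know of no earlier determination of the optimal constant for this oracle when $d\ge2$.

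Kipnis and Duchi~\cite{kd} find the optimal constant for estimating a scalar location parameter from adaptive one-bit messages. Their lower bound uses the van Trees inequality, as does ours. They assume a symmetric log-concave density for which the median is the most informative threshold. We need no such shape condition, because we perturb $f$ only very near $x^*$. They also note that uniform noise permits a rate faster than $n^{-1/2}$ in their model. Theorem~\ref{t:edge} uses the same effect with an unknown objective. Lower bounds by local perturbation of a stochastic optimization problem were developed, for fully observed samples, by Duchi and Ruan~\cite{dr}.

Chen et al.~\cite{chen} study the choice of search directions for averaged Kiefer--Wolfowitz methods, and Yu et al.~\cite{yu} obtain squared-trace constants for quadratic bandits. In both works function values are observed. Our algorithm combines three classical ideas: steps $1/k$ with a matrix gain~\cite{pt}, estimation of that gain by finite differences~\cite{venter}, and optimal experimental design~\cite{elfving,puk}. The localization step is analysed by Hajek's exponential drift method~\cite{hajek}.

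\section{Algorithm and Convergence Results}\label{s:main}

\subsection{Stochastic Order Oracle}

For $x\ne y$ the oracle returns $\phi(x,y,\xi)=\sign[f(x,\xi)-f(y,\xi)]$. Under Assumption~\ref{a:noise} the answer is $\pm1$ almost surely, and
\begin{equation}\label{e:oracle}
\E\,\phi(x,y,\xi)=m_e(t),\qquad e=\frac{x-y}{\|x-y\|},\qquad t=\frac{f(x)-f(y)}{\|x-y\|}.
\end{equation}
We call $e$ the \emph{direction} of the query and $t$ its \emph{slope}. For a short query near $x^*$, centered at $x$, the mean answer is approximately $\langle a(e),x-x^*\rangle$, where
\[
a(e)=\kappa(e)He .
\]

\begin{lem}\label{l:sph}
Spherical noise satisfies Assumption~\ref{a:noise} with the constant function $\kappa=(d-1)c_d\alpha/\sqrt d$. It satisfies the second inequality in \eqref{e:R} if $\E\|\xi\|^{-2}<\infty$. It satisfies Assumption~\ref{a:edge} if $d\ge4$, or if $d=3$ and $\Pb(\|\xi\|=\Delta)=0$.
\end{lem}

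\subsection{Main Results}

\subsubsection{Base Algorithm's Convergence}\label{s:base}

The base algorithm starts at $y_1=x_0$, draws independent uniform directions $e_k\in\Sp$, and sets
\begin{equation}\label{e:base}
y_{k+1}=y_k-\eta_k\,\phi(y_k+\gamma_ke_k,\,y_k-\gamma_ke_k,\,\xi_k)\,e_k .
\end{equation}
For spherical noise and $\eta_k=\eta/k$, Theorem~5.3 of~\cite{lobanov} gives the limit covariance $V(\eta)=\frac{\eta^2}{d}(\frac{2\eta\kappa}{d}H-I)^{-1}$ for the last iterate, provided the matrix in parentheses is positive definite. For the average $\bar y_n=\frac1n\sum_{k\le n}y_k$, the main theorem of~\cite{smirnov} states the covariance
\begin{equation}\label{e:claimed}
\frac{d}{(d-1)^2\alpha^2}H^{-2}=\frac{c_d^2}{\kappa^2}H^{-2}.
\end{equation}
The correct value is different.

\begin{teo}\label{t:avg}
Let Assumptions~\ref{a:f}, \ref{a:noise} and condition \eqref{e:R} hold. Take $\eta_k=\eta k^{-\theta}$ and $\gamma_k=\gamma/k$, with $\eta,\gamma>0$ and $\frac12<\theta<1$. Then $\sqrt n(\bar y_n-x^*)\Rightarrow\mathcal N(0,V_{\rm avg})$, where
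\[
V_{\rm avg}=(d\,G^TG)^{-1},\qquad G=\E[e\,a(e)^T],
\]
and $e$ is uniform on $\Sp$. For spherical noise, $V_{\rm avg}=d\kappa^{-2}H^{-2}$.
\end{teo}

For quadratic $f$ the answers do not depend on $\gamma_k$, so the theorem also covers the constant $\gamma$ used in~\cite{smirnov}. A quadratic with noise uniform on a sphere is therefore a counterexample to \eqref{e:claimed}, which is too small by the factor $d/c_d^2$. The proof in~\cite{smirnov} computes the second moment of the step after averaging over $e$, which gives $c_d^2d^{-2}I$. The actual step is $\pm e$, and its second moment is $d^{-1}I$.

The qualitative conclusion of~\cite{smirnov} survives. Indeed $V(\eta)\succeq V_{\rm avg}$, because $\eta^2s^2\ge2\eta s-1$ for every eigenvalue $s$ of $\kappa H/d$. So $V_{\rm avg}$ is the benchmark to improve.

\subsubsection{Parameter Optimization}

The parameter we optimize is the law of the direction. A short query near $x^*$ has Fisher information close to $a(e)a(e)^T$, which suggests the design problem
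\begin{equation}\label{e:design}
\mathcal J=\conv\{a(e)a(e)^T:e\in\Sp\},\qquad
R_W=\min\{\tr(WJ^{-1}):J\in\mathcal J,\ J\succ0\}.
\end{equation}
The next lemma is a standard computation in optimal design.

\begin{lem}\label{l:design}
Problem \eqref{e:design} has a unique solution $J_W$; write $V_W=J_W^{-1}$. Suppose that $\{a(e):e\in\Sp\}=A\Sp$ for an invertible matrix $A$, and put $M=(A^{-1}WA^{-T})^{1/2}$. Then
\[
R_W=(\tr M)^2,\qquad V_W=(\tr M)\,A^{-T}M^{-1}A^{-1}.
\]
If $u_i$ are orthonormal eigenvectors of $M$ with eigenvalues $\lambda_i$, an optimal law takes $a(e)=Au_i$ with probability $\lambda_i/\tr M$.
\end{lem}

For $\xi\sim\mathcal N(0,\Sigma)$ one can take $A=\sqrt{2/\pi}\,H\Sigma^{-1/2}$. For spherical noise $A=\kappa H$, and the Euclidean loss gives
\begin{equation}\label{e:VI}
V_I=\kappa^{-2}(\tr H^{-1})\,H^{-1},\qquad R_I=\kappa^{-2}(\tr H^{-1})^2 .
\end{equation}

\subsubsection{An algorithm that learns the optimal directions}

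Fix a dense sequence in $\Sp$ that begins with $b_1,\dots,b_d$. Write $\phi_N(x,e)$ for a fresh call $\phi(x+e/N,x-e/N,\xi)$. The algorithm takes only $x_0$ and $W$ as input. It runs in rounds $N=1,2,4,\dots$, and round $N$ owns the indices $N\le k<2N$. With $r=N^{-1/8}$, a round has four steps.

\begin{enumerate}
\item \textbf{Localization.} Starting afresh from $x_0$, make $\lceil N^{3/4}\rceil$ steps of \eqref{e:base} with $\eta_k\equiv N^{-1/2}$ and $\gamma_k\equiv1/N$. Call the last point $z$. For each index $k$ of this round, let $\Pi_k$ be the projection onto $B(z,r)$ in the norm $\|\cdot\|_W$.

\item \textbf{Calibration.} Let $\mathcal E$ consist of the first $d+\lfloor N^{1/8}\rfloor$ terms of the dense sequence. For $e\in\mathcal E$ and $i\le d$, let $\bar\phi_i^\pm(e)$ be the mean of $\lceil N^{5/8}\rceil$ calls $\phi_N(z\pm rb_i,e)$. Put
\[
\hat a(e)=\sum_{i=1}^d\frac{\bar\phi_i^+(e)-\bar\phi_i^-(e)}{2r}\,b_i .
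\]

\item \textbf{Design.} Choose a law $\pi$ on $\mathcal E$ that minimizes $\tr(W\hat J^{-1})$, where $\hat J=\E_{e\sim\pi}[\hat a(e)\hat a(e)^T]$. If all these matrices are singular, take any $\pi$ and set $\hat J=I$.

\item \textbf{Averaging.} For $N\le k<2N$, draw $e_k\sim\pi$ and set
\begin{equation}\label{e:alg}
x_{k+1}=\Pi_{k+1}\Bigl(x_k-\frac1kY_k\Bigr),\qquad Y_k=\phi_N(x_k,e_k)\,\hat J^{-1}\hat a(e_k).
\end{equation}
\end{enumerate}

Here $x_1=\Pi_1(x_0)$, and Steps 1--3 of round $N$ are carried out just before $x_N$ is formed. The output $\hat x_n$ is the latest point $x_k$ available after $n$ oracle calls, counting the calls of all four steps. Without the projection, $x_{k+1}$ would be the average of the Newton-type points $x_i-Y_i$, $i\le k$.

If the noise is known to be spherical, there is a cheaper \emph{spherical version}. It performs Step 2 only for $e=b_1,\dots,b_d$ and forms the matrix $\hat A$ with columns $\hat a(b_i)$. It then sets $\mathcal E=\Sp$ and $\hat a(e)=\hat Ae$, and solves Step 3 by Lemma~\ref{l:design}.

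To express uniformity in the objective, for $0\le\delta\le\mu/2$ let
\[
\mathcal F_\delta=\Bigl\{g\in C^2(\R^d):\ \sup_x\|\nabla g(x)-\nabla f(x)\|\le\delta,\ \ \sup_x\|\nabla^2g(x)-\nabla^2f(x)\|\le\delta\Bigr\}.
\]
We write $x_g^*$ for the minimizer of $g$, and $\E_g$ for expectation when the objective is $g$.

\begin{teo}\label{t:upper}
Let Assumptions~\ref{a:f} and~\ref{a:noise} hold, and let $x_0$ and $W\succ0$ be arbitrary.
\begin{itemize}
\item[(a)] $\sqrt n(\hat x_n-x^*)\Rightarrow\mathcal N(0,V_W)$ and $n\,\E\|\hat x_n-x^*\|_W^2\to R_W$.
\item[(b)] $\displaystyle\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{g\in\mathcal F_\delta}n\,\E_g\|\hat x_n-x_g^*\|_W^2=R_W$.
\item[(c)] For spherical noise, the spherical version also satisfies (a) and (b). If \eqref{e:R} holds as well, there is a constant $C$, independent of $n$, such that this version satisfies
\[
\E\|\hat x_n-x^*\|_W^2\le\frac{R_W}{n}+\frac{C}{n^{9/8}}\qquad\text{for all }n\ge1 .
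\]
\end{itemize}
\end{teo}

\subsubsection{Optimality among all algorithms}

Define the local minimax constant
\[
\mathcal R_W=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\tilde x_n}\ \sup_{g\in\mathcal F_\delta}\ n\,\E_g\|\tilde x_n-x_g^*\|_W^2 .
\]
The infimum is over all randomized algorithms that make $n$ adaptively chosen queries. These algorithms may depend on $n$, $\delta$, the center $f$, and the law of $\xi$.

\begin{teo}\label{t:lower}
Under Assumptions~\ref{a:f}--\ref{a:edge}, $\mathcal R_W=R_W$.
\end{teo}

Assumption~\ref{a:edge} cannot be dropped. If the noise has enough mass at the edge of its support, comparisons with a distant point measure function values near $x^*$ with error $O(1/n)$.

\begin{teo}\label{t:edge}
Let Assumption~\ref{a:f} hold, let $d\in\{2,3\}$, and let the noise be spherical with $\Pb(\|\xi\|=\Delta)>0$. Then $\mathcal R_W=0$.
\end{teo}

Together with Lemmas~\ref{l:sph} and~\ref{l:design}, these theorems give the following classification.

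\begin{cor}\label{c:all}
Under Assumption~\ref{a:f}, for $d\ge3$ and every spherical noise,
\[
\mathcal R_W=\begin{cases}
0,&\text{if }d=3\text{ and }\Pb(\|\xi\|=\Delta)>0,\\[3pt]
\dfrac{d}{(d-1)^2c_d^2\alpha^2}\Bigl(\tr\bigl[(H^{-1}WH^{-1})^{1/2}\bigr]\Bigr)^2,&\text{otherwise.}
\end{cases}
\]
In the second case, algorithm \eqref{e:alg} attains this constant.
\end{cor}

\subsubsection{Convergence comparison}

\begin{lem}\label{l:compare}
Under Assumptions~\ref{a:f} and~\ref{a:noise}, $\tr(WV_{\rm avg})\ge R_W$. For spherical noise, with $M=\kappa^{-1}(H^{-1}WH^{-1})^{1/2}$,
\[
\frac{\tr(WV_{\rm avg})}{R_W}=\frac{d\,\tr (M^2)}{(\tr M)^2}.
\]
This ratio exceeds $1$ unless $W$ is a multiple of $H^2$, and its supremum over $H$ is $d$. Over problems with anisotropic Gaussian noise, $\tr(V_{\rm avg})/R_I$ is unbounded already for $d=2$.
\end{lem}

So, for spherical noise satisfying Assumption~\ref{a:edge}, averaging with uniform directions is optimal for exactly one loss up to scale, namely $\|H(x-x^*)\|^2$. This is why the improvement is stated for a chosen loss and not in the matrix order. Note also that \eqref{e:claimed} would give the risk $c_d^2\tr(M^2)<(\tr M)^2$. Under Assumption~\ref{a:edge}, no algorithm attains that risk locally uniformly.

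\section{Numerical Examples}\label{s:num}

The table gives the limiting constants for standard Gaussian noise, where $\kappa^{-2}=\pi/2$, and for $W=I$. The entries are computed from Theorem~\ref{t:avg} and \eqref{e:VI}; they are not simulation results. The last column is the asymptotic factor saved in the number of comparisons.

\begin{center}
\begin{tabular}{rlrrr}
\toprule
$d$ & $H$ & $\tr V_{\rm avg}$ & $R_I$ & ratio\\
\midrule
2 & $\diag(1,10)$ & 3.17 & 1.90 & 1.67\\
10 & $\diag(1,100,\dots,100)$ & 15.72 & 1.87 & 8.42\\
100 & $\diag(1^2,2^2,\dots,100^2)$ & 170.01 & 4.20 & 40.49\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

Under Assumptions~\ref{a:f}--\ref{a:edge}, the best asymptotic accuracy obtainable from a stochastic order oracle is the value of the design problem \eqref{e:design}. It can be reached without knowing the objective or the noise. The following questions remain open:
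\begin{itemize}
\item the best remainder in Theorem~\ref{t:upper}(c) and its dependence on $d$, which we have not optimized;
\item a classification of all spherical noise laws for $d=2$, where both values $R_W$ and $0$ occur;
\item noise that is not additive in the gradient.
\end{itemize}

\appendix
\section{Appendix}\label{s:proofs}

The positive constants $c,C$ may change from line to line. They may depend on $d$, $f$, $W$, $x_0$, the noise law and the fixed parameters of the algorithm. They do not depend on $k$, $n$, $N$, $\delta$ or $g\in\mathcal F_\delta$. We write $\E_k$ for conditional expectation before step $k$. Besides Hoeffding's lemma and inequality, we use two standard facts.
\begin{itemize}
\item \emph{Martingale central limit theorem}~\cite{hh}. If $\zeta_k$ are uniformly bounded martingale differences and $\E_k[\zeta_k\zeta_k^T]$ converges almost surely to a constant matrix $V$, then $n^{-1/2}\sum_{k\le n}\zeta_k\Rightarrow\mathcal N(0,V)$.
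\item \emph{Robbins--Siegmund theorem}~\cite{rs}. Let $X_k,Z_k\ge0$ be adapted, with $\E_kX_{k+1}\le X_k-Z_k+s_k$ for summable constants $s_k\ge0$. Then, almost surely, $X_k$ converges and $\sum Z_k<\infty$.
\end{itemize}

Every $g\in\mathcal F_\delta$ is $\mu/2$-strongly convex and $2L$-smooth. Since $\|\nabla f(x_g^*)\|\le\delta$, we have $\|x_g^*-x^*\|\le\delta/\mu$. The slope of the query $(x+\gamma e,x-\gamma e)$ satisfies
\begin{equation}\label{e:slope}
t=\frac1{2\gamma}\int_{-\gamma}^{\gamma}\langle\nabla g(x+se),e\rangle\,ds,\qquad |t-\langle\nabla g(x),e\rangle|\le L\gamma .
\end{equation}

\subsection{Proof of Lemma~\ref{l:sph}}

Write $\xi=\rho u$, where $\rho=\|\xi\|>0$ and $u$ is uniform on $\Sp$ and independent of $\rho$. Each projection of $u$ has density $p(s)=\beta_d(1-s^2)^{(d-3)/2}\mathbf 1\{|s|<1\}$, with a normalizing constant $\beta_d$. So the projections of $\xi$ have no atoms. Integrating $|s|p(s)$ gives $c_d/\sqrt d=2\beta_d/(d-1)$.

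Put $m_0(s)=2\int_0^sp$. Then $m_e(t)=\E\,m_0(t/\rho)$. As $m_0$ is bounded, and smooth near $0$, we have $|m_0(s)-2\beta_ds|\le C\min(|s|,s^2)$. Hence
\[
|m_e(t)/t-2\beta_d\alpha|\le C\,\E\min(\rho^{-1},|t|\rho^{-2}).
\]
The right side tends to $0$ by dominated convergence, and it is $O(|t|)$ if $\E\rho^{-2}<\infty$. This proves the first two claims, with $\kappa=2\beta_d\alpha$.

For $d\ge3$, the derivative $m_e'(t)=2\,\E[\rho^{-1}p(t/\rho)]$ is even and nonincreasing in $|t|$. It is at most $\kappa$ and tends to $\kappa$ at $0$. It remains to check (ii). If $0<t_1<\Delta$, then $m_e(t_1)<1$, so $\omega_0(\sigma)\le m_e'(t_1)$ for small $\sigma$. In both stated cases $p(t_1/\rho)\to0$ almost surely as $t_1\uparrow\Delta$. Dominated convergence then gives $m_e'(t_1)\to0$. \qed

\subsection{Proof of Theorem~\ref{t:upper}}

Let the objective be $g\in\mathcal F_\delta$. We treat both versions of the algorithm together.

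\subsubsection{Localization}

Put $U(x)=\sqrt{g(x)-g(x_g^*)}$ and $\psi(t)=\min(t^2,|t|)$. By strong convexity and smoothness, $U(x)$, $\|x-x_g^*\|$ and $\|\nabla g(x)\|$ are comparable up to constants. In particular $U$ is Lipschitz.

Assumption~\ref{a:noise} and the monotonicity of $m_e$ give $t\,m_e(t)\ge c\psi(t)$ for all $e$ and $t$. Let $s=\langle\nabla g(x),e\rangle$, and let $t$ be as in \eqref{e:slope}. Since $|m_e|\le1$ and $\psi$ is $2$-Lipschitz, $s\,m_e(t)\ge c\psi(s)-C\gamma$. Also $\psi(\lambda t)\ge\lambda^2\psi(t)$ for $|\lambda|\le1$, so $\E\psi(s)\ge\psi(\|\nabla g(x)\|)/d$ for uniform $e$. By smoothness, one step $x\mapsto x_+$ of \eqref{e:base} therefore satisfies
\begin{equation}\label{e:drift}
\E\,U(x_+)^2\le U(x)^2-c\eta\,\psi(U(x))+C\eta(\eta+\gamma).
\end{equation}

Now take $\eta=N^{-1/2}$, $\gamma=1/N$ and $\tau=N^{-1/5}$, with $N$ large. Write $U=U(x)$ and $U_+=U(x_+)$, so that $|U_+-U|\le C\eta$. If $U<\tau$, then $U_+\le2\tau$. If $U\ge\tau$, we use $U_+-U\le(U_+^2-U^2)/(2U)$ and $\eta=o(\tau^2)$ in \eqref{e:drift} to get $\E[U_+-U]\le-c\eta\tau$. Take $\lambda=c_0\tau/\eta$ with $c_0>0$ small. In the case $U\ge\tau$, Hoeffding's lemma gives
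\[
\E\exp(\lambda(U_+-U))\le\exp(-c\lambda\eta\tau+C\lambda^2\eta^2)\le\exp(-c'\tau^2).
\]
In both cases, $\E\exp(\lambda U_+)\le\exp(\lambda U-c'\tau^2)+\exp(2\lambda\tau)$. After $N_1=\lceil N^{3/4}\rceil$ steps,
\[
\E\exp(\lambda U(z))\le\exp\bigl(\lambda U(x_0)-c'N_1\tau^2\bigr)+N_1\exp(2\lambda\tau).
\]
The first term is at most $1$ for large $N$, because $\lambda=c_0N^{6/20}$ and $N_1\tau^2\ge N^{7/20}$. By Markov's inequality,
\begin{equation}\label{e:loc}
\Pb(U(z)>3\tau)\le(N_1+1)\exp(-c_0N^{1/10}).
\end{equation}

Call a round \emph{good} if $\|z-x_g^*\|\le r/2$ and every sample mean in Step 2 is within $r^2$ of its expectation given $z$. There are $O(N^{1/8})$ means. By Hoeffding's inequality, each fails with probability at most $2\exp(-N^{1/8}/2)$. Let $\Omega_k$ be the event that the rounds owning $k$ and $k+1$ are good. Since $\tau=o(r)$, these estimates and \eqref{e:loc} give the first of the bounds
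\begin{equation}\label{e:bad}
\Pb(\Omega_k^c)\le Ck^{-5},\qquad \|x_k-x_g^*\|\le Ck^{1/4}.
\end{equation}
The second holds surely, because $x_k\in B(z,r)$ and $\|z-x_0\|\le2N^{1/4}$.

\subsubsection{Calibration and design}

Define the bounded moduli
\[
\omega_f(s)=\sup_{\|x-x^*\|\le s}\|\nabla^2f(x)-H\|,\qquad
\omega_\xi(s)=\sup_{e\in\Sp,\ 0<|t|\le s}|m_e(t)/t-\kappa(e)|.
\]
For an index $k$ of round $N$, put
\[
\varepsilon_k=\delta+\omega_f(\delta/\mu+2r)+\omega_\xi(5Lr)+r+\max_{e\in\Sp}\min_{e'\in\mathcal E}\|a(e)-a(e')\|.
\]
These numbers are deterministic, and $\varepsilon_k\to\delta+\omega_f(\delta/\mu)$. We take $\delta\le\delta_0$ and $k\ge k_0\ge3$, with $\delta_0>0$ and $k_0$ chosen so that $\varepsilon_k$ is as small as required below.

Suppose that $\|x-x_g^*\|\le2r$. Then $\|\nabla g(x)-H(x-x_g^*)\|\le\varepsilon_k\|x-x_g^*\|$. By \eqref{e:slope}, the slope of $\phi_N(x,e)$ obeys $|t|\le2L\|x-x_g^*\|+L/N\le5Lr$. Therefore
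\begin{equation}\label{e:lin}
\bigl|\E\,\phi_N(x,e)-\langle a(e),x-x_g^*\rangle\bigr|\le C\bigl(\varepsilon_k\|x-x_g^*\|+1/N\bigr).
\end{equation}
In a good round, \eqref{e:lin} applies at $x=z\pm rb_i$. It gives
\begin{equation}\label{e:ahat}
\|\hat a(e)-a(e)\|\le C\Bigl(\varepsilon_k+\frac1{Nr}+r\Bigr)\le C\varepsilon_k\qquad(e\in\mathcal E).
\end{equation}
In the spherical version this extends from $b_1,\dots,b_d$ to all of $\Sp$, because $a$ and $\hat a$ are both linear.

It follows that $\conv\{\hat a(e)\hat a(e)^T:e\in\mathcal E\}$ is within Hausdorff distance $C\varepsilon_k$ of $\mathcal J$. The map $J\mapsto\tr(WJ^{-1})$ is Lipschitz near $J_W$. Hence, in a good round,
\begin{equation}\label{e:Jhat}
\tr(W\hat J^{-1})\le R_W+C\varepsilon_k,\qquad \|\hat J^{-1}\|\le C,\qquad \|Y_k\|\le C.
\end{equation}
If $\delta=0$, every limit point of $\hat J$ along good rounds lies in $\mathcal J$, is positive definite, and has criterion value at most $R_W$. By the uniqueness in Lemma~\ref{l:design}, $\hat J\to J_W$ along good rounds.

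\subsubsection{Mean squared error}

Steps 1--3 do not use the results of Step 4. We may therefore include their outcomes, for all rounds, in the conditioning of $\E_k$. The event $\Omega_k$ is then known before step $k$.

Put $D_k=x_k-x_g^*$. On $\Omega_k$ we have $\|D_k\|\le2r\le2\varepsilon_k$. On this event, \eqref{e:lin}, \eqref{e:ahat}, the definition of $\hat J$ and the identity $\phi^2=1$ give
\begin{equation}\label{e:Y}
\E_kY_k=D_k+\rho_k,\qquad \|\rho_k\|\le C(\varepsilon_k\|D_k\|+1/k),\qquad \E_k[Y_kY_k^T]=\hat J^{-1}.
\end{equation}
In particular, $|D_k^TW\rho_k|\le C\varepsilon_k(\|D_k\|_W^2+1/k)$. On $\Omega_k$ the projection $\Pi_{k+1}$ fixes $x_g^*$, so $\|D_{k+1}\|_W\le\|D_k-Y_k/k\|_W$.

Let $v_k=\E_g\|D_k\|_W^2$. Expand the square on $\Omega_k$ using \eqref{e:Jhat} and \eqref{e:Y}, and use \eqref{e:bad} on $\Omega_k^c$. This gives
\[
v_{k+1}\le\Bigl(1-\frac{2-C\varepsilon_k}{k}\Bigr)v_k+\frac{R_W+C\varepsilon_k}{k^2}.
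\]
Since $C\varepsilon_k\le1/2$, induction from $k_0$ yields $v_k\le C/k$. Substitute this into the term $\varepsilon_kv_k$ and multiply by $k(k-1)$:
\[
k(k-1)v_{k+1}\le(k-1)(k-2)v_k+R_W+C\varepsilon_k .
\]
Summing from $k_0$, we obtain
\begin{equation}\label{e:mse}
v_{k+1}\le\frac{R_W}{k}+\frac{C}{k^2}\Bigl(1+\sum_{i\le k}\varepsilon_i\Bigr).
\end{equation}

Steps 1--3 of round $N$ use a deterministic number $O(N^{3/4})$ of calls. So $\hat x_n=x_{k(n)}$ for a deterministic index $k(n)=n-O(n^{3/4})$. Thus \eqref{e:mse} implies
\begin{equation}\label{e:unif}
\limsup_{n\to\infty}\sup_{g\in\mathcal F_\delta}n\,\E_g\|\hat x_n-x_g^*\|_W^2\le R_W+C\bigl(\delta+\omega_f(\delta/\mu)\bigr).
\end{equation}

For the spherical version with $\delta=0$, condition \eqref{e:R} gives $\varepsilon_k\le Ck^{-1/8}$. Then \eqref{e:mse} proves the bound in (c) for large $n$. The remaining $n$ are covered by \eqref{e:bad} after enlarging $C$.

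\subsubsection{Asymptotic normality}

Let $\delta=0$ and $g=f$. Put $\zeta_k=\mathbf 1_{\Omega_k}(Y_k-\E_kY_k)$, and define $q_k$ by
\begin{equation}\label{e:tel}
kD_{k+1}=(k-1)D_k-\zeta_k+q_k .
\end{equation}
We show that $\sum_{k_0\le k\le n}\E\|q_k\|=o(\sqrt n)$. By \eqref{e:bad}, the events $\Omega_k^c$ contribute $O(1)$. On $\Omega_k$ we have $q_k=-\rho_k+kP_k$, where
\[
D_k'=D_k-Y_k/k,\qquad P_k=D_{k+1}-D_k'.
\]
The terms $\rho_k$ contribute at most $C\sum_{k\le n}(\varepsilon_kk^{-1/2}+1/k)=o(\sqrt n)$.

On $\Omega_k$ the range of $\Pi_{k+1}$ contains $B(x^*,ck^{-1/8})$, and $\E[\|D_k'\|^2\mathbf 1_{\Omega_k}]\le C/k$. Hence $\Pb(\Omega_k,\ P_k\ne0)\le Ck^{-3/4}$. There are two cases.
\begin{itemize}
\item If $k$ and $k+1$ belong to the same round, $x_k$ lies in the range of $\Pi_{k+1}$. Then $\|kP_k\|_W\le\|Y_k\|_W\le C$, and $\E[\|kP_k\|\mathbf 1_{\Omega_k}]\le Ck^{-3/4}$.
\item Otherwise $k+1$ is a power of two. Since $\|P_k\|_W\le\|D_k'\|_W$, the Cauchy--Schwarz inequality gives $\E[\|kP_k\|\mathbf 1_{\Omega_k}]\le Ck\cdot k^{-1/2}k^{-3/8}=Ck^{1/8}$.
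\end{itemize}
So the projections contribute $O(n^{1/4})$ in total.

Summing \eqref{e:tel} now gives $\sqrt nD_{n+1}=-n^{-1/2}\sum_{k=k_0}^n\zeta_k+o_{\Pb}(1)$. The $\zeta_k$ are bounded martingale differences. By the Borel--Cantelli lemma, $\Omega_k$ holds for all large $k$ almost surely, so \eqref{e:Y} gives $\E_k[\zeta_k\zeta_k^T]\to V_W$ almost surely. The martingale central limit theorem and $k(n)/n\to1$ prove the first claim of (a).

Convergence in law implies $\liminf_n n\,\E\|\hat x_n-x^*\|_W^2\ge\tr(WV_W)=R_W$. Together with \eqref{e:unif}, this proves the rest of (a), and also (b). \qed

\subsection{Proof of Theorem~\ref{t:lower}}

Theorem~\ref{t:upper}(b) gives $\mathcal R_W\le R_W$. For the converse, translate so that $x^*=0$. Fix $\delta\in(0,\mu/2]$, $\varepsilon\in(0,1)$ and $h>0$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with these numbers fixed. They are uniform over queries, algorithms and the parameter $w$ introduced below.

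\subsubsection{A family of local perturbations}

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on some $[K,\infty)$, and satisfies $|s\chi'(s)|\le\varepsilon$. For example, take $\chi(s)=\chi_0(\varepsilon\log s)$, where $\chi_0$ is a smooth $1$-Lipschitz step from $1$ on $(-\infty,0]$ to $0$ on $[2,\infty)$. With $r=\Lambda/\sqrt n$, put
\[
T(x)=\chi(\|x\|/r)\,x,\qquad f_w(x)=f(x)-\langle\nabla f(w),T(x)\rangle,\qquad w\in\Theta:=B(0,h/\sqrt n).
\]
The Jacobian of $T$ is within $\varepsilon$ of $\chi(\|x\|/r)I$. Its second derivative has norm at most $C_\chi/r$, where $C_\chi$ does not depend on $r$. Also $\|T\|\le Kr$ and $\|\nabla f(w)\|\le Lh/\sqrt n$.

Fix $\Lambda>h$ with $C_\chi Lh/\Lambda\le\delta$. Then $f_w\in\mathcal F_\delta$ for large $n$. Since $T$ is the identity near $w$, we have $\nabla f_w(w)=0$. So the minimizer of $f_w$ is $w$.

Under $f_w$, a query $(x,y)$ with direction $e$ has slope
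\[
t_w=t_0-\langle\nabla f(w),v\rangle,\qquad v=\frac{T(x)-T(y)}{\|x-y\|}.
\]
Integrating the Jacobian along the segment shows that
\begin{equation}\label{e:v}
\|v-\bar\chi e\|\le\varepsilon\quad\text{for some }\bar\chi\in[0,1].
\end{equation}
By Assumption~\ref{a:edge}(i), there is $\tau>0$ such that
\[
|m_e(t)|\le\frac12,\qquad \frac{m_e'(t)^2}{1-m_e(t)^2}\le\kappa(e)^2+\varepsilon\qquad(e\in\Sp,\ |t|\le2\tau).
\]
Call a query \emph{flat} if $|t_0|\le\tau$, and \emph{steep} otherwise. This classification does not depend on $w$.

We bound the Bayes risk for a prior on $\Theta$ from below. By conditioning on its internal randomness, we may assume that the algorithm is deterministic. By projecting its output in $\|\cdot\|_W$, we may also assume that $\tilde x_n\in\Theta$. The loss $n\|\tilde x_n-w\|_W^2$ is then at most $4h^2\|W\|$.

\subsubsection{Steep queries can be discarded}

Consider a steep query with $v\ne0$. One of its points lies in $B(0,Kr)$, so $\tau<|t_0|\le L(Kr+\|x-y\|)$. For large $n$ this forces $\|x-y\|\ge\tau/(2L)$, and hence $\|v\|\le4KLr/\tau$. Thus every steep query has $|t_w-t_0|=O(1/n)$.

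We claim that the answer laws at slopes $t$ and $t+s$ have squared Hellinger distance $o(s)$ as $s\downarrow0$, uniformly in $e$ and $t$. With $p_\pm=(1\pm m_e)/2$, this squared distance is
\[
\sum_\pm\bigl(\sqrt{p_\pm(t+s)}-\sqrt{p_\pm(t)}\bigr)^2 .
\]
Fix $\sigma\in(0,1)$. If $|m_e|\ge1-\sigma$ on all of $[t,t+s]$, the sum is at most $m_e(t+s)-m_e(t)\le\omega_0(\sigma)s$. Otherwise, for small $s$, the Lipschitz bound gives $|m_e|\le1-\sigma/2$ on this interval, and the sum is at most $Cs^2/\sigma$. Letting $s\downarrow0$ and then $\sigma\downarrow0$ proves the claim, by Assumption~\ref{a:edge}(ii).

Let $P_w$ be the law of the $n$ answers under $f_w$. Let $Q_w$ be their law when flat queries are answered according to $f_w$ and steep queries according to $f$. After any common history, the two laws of the next answer have Hellinger affinity at least $1-o(1/n)$. Summing over the answers from last to first gives
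\[
\sum_{\mathbf s\in\{\pm1\}^n}\sqrt{P_w(\mathbf s)Q_w(\mathbf s)}\ge(1-o(1/n))^n=1-o(1).
\]
So $P_w$ and $Q_w$ are $o(1)$ apart in total variation. The loss is bounded, so replacing $P_w$ by $Q_w$ changes the risk by $o(1)$.

\subsubsection{The information in flat queries}

For a flat query and large $n$ we have $|t_w|\le2\tau$. The support of $Q_w$ therefore does not depend on $w$, and each $Q_w(\mathbf s)$ is Lipschitz in $w$. The chain rule applies to $m_e(t_w)$ for almost every $w$, because $t_w$ is either constant or a $C^1$ function with nonvanishing gradient $-\nabla^2f(w)v$. Only finitely many queries can occur, so one null set serves for all of them.

Once $\|\nabla^2f(w)-H\|\le\varepsilon$ on $\Theta$, inequality \eqref{e:v} bounds the Fisher information of a flat answer:
\begin{equation}\label{e:fisher}
\frac{m_e'(t_w)^2}{1-m_e(t_w)^2}\,\nabla^2f(w)\,vv^T\,\nabla^2f(w)\preceq a(e)a(e)^T+C_1\varepsilon I .
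\end{equation}
Here $C_1$ depends only on $L$ and $\max\kappa$. Under $Q_w$ a steep answer has zero information, so it obeys the same bound.

We finish with the van Trees argument~\cite{gl}. Give $w$ the density $\lambda(w)\propto(1-n\|w\|^2/h^2)_+^2$. Its Fisher information is $C_2nh^{-2}I$, where $C_2<\infty$ depends only on $d$. Let $S=\nabla_w\log(\lambda(w)Q_w(\mathbf s))$, and take expectations under the joint law $\lambda Q$. Since $\lambda$ vanishes on $\partial\Theta$, integration by parts gives $\E[(\tilde x_n-w)S^T]=I$. By the matrix Cauchy--Schwarz inequality,
\[
\E[(\tilde x_n-w)(\tilde x_n-w)^T]\succeq(\E SS^T)^{-1}.
\]

The vector $S$ is the score of the prior plus the scores of the $n$ answers. Each answer's score has mean zero given $w$ and the earlier answers, so these terms are orthogonal. If $e_i$ is the direction of query $i$, then \eqref{e:fisher} gives
\[
\E SS^T\preceq n(J+\beta I),\qquad J=\frac1n\sum_{i=1}^n\E[a(e_i)a(e_i)^T]\in\mathcal J,\qquad \beta=C_1\varepsilon+C_2h^{-2}.
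\]
Consequently,
\[
\liminf_{n\to\infty}\inf_{\tilde x_n}\sup_{g\in\mathcal F_\delta}n\,\E_g\|\tilde x_n-x_g^*\|_W^2\ \ge\ \min_{J\in\mathcal J}\tr\bigl(W(J+\beta I)^{-1}\bigr).
\]
Let $\varepsilon\downarrow0$ and $h\to\infty$, so that $\beta\downarrow0$. The minimum is at most $R_W$, so its minimizers satisfy $J+\beta I\succeq cI$. Their limit points are positive definite elements of the compact set $\mathcal J$. Hence the minimum tends to $R_W$. As $\delta$ was arbitrary, $\mathcal R_W\ge R_W$. \qed

\subsection{Proof of Theorem~\ref{t:edge}}

Normalize so that $x^*=0$ and $f(0)=0$. Fix $\Lambda>0$ and put $\gamma=\Lambda/\sqrt n$. Spend $\lfloor n/2\rfloor$ calls on algorithm \eqref{e:alg}, and let $z$ be the $\|\cdot\|_W$-projection of its output onto $B(0,\delta/\mu)$. By Theorem~\ref{t:upper}(b), $n\,\E_g\|z-x_g^*\|^2\le C$ for small $\delta$ and large $n$.

We now condition on $z$. In this proof, $o(1)$ denotes quantities that vanish as $n\to\infty$ and then $\delta\downarrow0$, uniformly in $g\in\mathcal F_\delta$ and $z\in B(0,\delta/\mu)$. The constants $c,C$ do not depend on $\Lambda$.

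\subsubsection{Reduction to finding two thresholds}

For $d\in\{2,3\}$, a coordinate of a uniform point of $\Sp$ has density at least $1/\pi$ on $(-1,1)$. Since $\Pb(\|\xi\|=\Delta)>0$, a query of slope $t<\Delta$ returns $-1$ with probability at least $c\min(\Delta-t,1)$. A query of slope $t\ge\Delta$ returns $+1$ almost surely.

Fix $i\le d$ and a unit vector $u\perp b_i$. The strongly convex function $s\mapsto f(su)-\Delta s$ has a unique positive zero $s^*$, and its derivative $\beta$ there is positive. Choose a compact interval $\mathcal I\subset(0,\infty)$, with $s^*$ in its interior, on which this derivative is at least $\beta/2$. Put
\[
\Psi(s)=g(z+su)-\Delta\sqrt{s^2+\gamma^2}.
\]
The two functions $\Psi(s)-g(z\pm\gamma b_i)$ equal $f(su)-\Delta s+o(1)$ in $C^1(\mathcal I)$. So eventually $\Psi'\ge\beta/4$ on $\mathcal I$, and these functions have unique zeros $s_\pm=s^*+o(1)$ in $\mathcal I$. By the mean value theorem,
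\begin{equation}\label{e:roots}
g(z+\gamma b_i)-g(z-\gamma b_i)=\Psi(s_+)-\Psi(s_-)=(\beta+o(1))(s_+-s_-).
\end{equation}
The query $(z+su,\ z\pm\gamma b_i)$ has slope
\[
\Delta+\frac{\Psi(s)-\Psi(s_\pm)}{\sqrt{s^2+\gamma^2}} .
\]
For $s\in\mathcal I$, it therefore returns $-1$ with probability $0$ if $s\ge s_\pm$, and with probability at least $c_1(s_\pm-s)$ if $s<s_\pm$. The constant $c_1>0$ depends only on $f$ and the noise law, so the algorithm may use it.

\subsubsection{Finding a threshold with error $O(1/n)$}

Start at $\ell_1=\min\mathcal I$ and put $w_k=6/(c_1k)$. If $\ell_k+w_k\in\mathcal I$, make the query with $s=\ell_k+w_k$. Set $\ell_{k+1}=\ell_k+w_k$ if the answer is $-1$. In all other cases set $\ell_{k+1}=\ell_k$.

The gap $X_k=s_\pm-\ell_k$ is almost surely nonnegative and nonincreasing. If $X_k\ge2w_k$, a move occurs with probability at least $c_1X_k/2$, and it lowers $X_k^2$ by at least $w_kX_k$. In that case $\E_kX_{k+1}^2\le(1-3/k)X_k^2$. If $X_k<2w_k$, then $X_{k+1}^2\le(1-3/k)X_k^2+12w_k^2/k$. Hence
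\[
\E X_{k+1}^2\le(1-3/k)\,\E X_k^2+Ck^{-3}.
\]
Multiplying by $k(k-1)(k-2)$ and summing from $k=3$ gives $\E X_k^2\le Ck^{-2}$.

Run this search for $\lfloor n/(4d)\rfloor$ steps, for each $i$ and each sign. It yields estimates with $\E(\hat s_\pm-s_\pm)^2\le Cn^{-2}$.

\subsubsection{One Newton step}

Let $\hat v\in\R^d$ have $i$-th coordinate $\beta(\hat s_+-\hat s_-)/(2\gamma)$, using the quantities constructed for that $i$. Output $\tilde x_n=z-H^{-1}\hat v$.

On $B(0,\delta/\mu+\gamma)$ we have $\nabla^2g=H+o(1)$. So \eqref{e:roots} and the integral formula in \eqref{e:slope} give
\[
\frac{\beta(s_+-s_-)}{2\gamma}=\langle H(z-x_g^*),b_i\rangle+o(1)\bigl(\|z-x_g^*\|+\gamma\bigr).
\]
Therefore
\[
n\,\E_g\|\tilde x_n-x_g^*\|_W^2\le o(1)\bigl(n\,\E_g\|z-x_g^*\|^2+\Lambda^2\bigr)+\frac{C}{n\gamma^2}\le o(1)(C+\Lambda^2)+\frac{C}{\Lambda^2}.
\]
Thus $\mathcal R_W\le C\Lambda^{-2}$ for every $\Lambda>0$, and so $\mathcal R_W=0$. \qed

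\subsection{Proof of Theorem~\ref{t:avg}}

Put $D_k=y_k-x^*$ and $U_k=\sqrt{f(y_k)-f(x^*)}$. Since $\gamma_k\le C\eta_k$, inequality \eqref{e:drift} gives
\[
\E_kU_{k+1}^2\le U_k^2-c\eta_k\psi(U_k)+C\eta_k^2 .
\]
The Robbins--Siegmund theorem and $\sum\eta_k=\infty$ imply that $U_k\to0$ almost surely.

For $K\ge1$ let $A_k=\{\max_{i\le k}U_i\le K\}$ and $A_\infty=\bigcap_kA_k$. Then $\Pb(A_\infty)\to1$ as $K\to\infty$. On $A_k$ we have $\psi(U_k)\ge U_k^2/K$. So $v_k=\E[U_k^2\mathbf 1_{A_k}]$ satisfies $v_{k+1}\le(1-c\eta_k/K)v_k+C\eta_k^2$. As $\eta_k-\eta_{k+1}=o(\eta_k^2)$, induction gives $v_k=O(\eta_k)$ for each fixed $K$.

By \eqref{e:R} and \eqref{e:slope},
\[
\frac{D_k-D_{k+1}}{\eta_k}=GD_k+\zeta_k+\rho_k,\qquad \|\rho_k\|\le C(\|D_k\|^2+\gamma_k),
\]
where $\zeta_k$ is the left side minus its conditional mean. The left side equals $\pm e_k$, and its conditional mean tends to $0$. So $\zeta_k$ is bounded and $\E_k[\zeta_k\zeta_k^T]\to I/d$ almost surely.

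Sum over $k\le n$. The left side becomes
\[
\frac{D_1}{\eta_1}-\frac{D_{n+1}}{\eta_n}+\sum_{k=2}^n\Bigl(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Bigr)D_k .
\]
On $A_\infty$ its expected norm is $O(n^{\theta/2})$, and that of $\sum_{k\le n}\rho_k$ is $O(n^{1-\theta})$. Both are $o(\sqrt n)$. Letting $K\to\infty$, we obtain
\[
\sqrt n\,G(\bar y_n-x^*)=-n^{-1/2}\sum_{k\le n}\zeta_k+o_{\Pb}(1)\ \Rightarrow\ \mathcal N(0,I/d).
\]
The matrix $G=\E[\kappa(e)ee^T]H$ is invertible, and it equals $\kappa H/d$ for spherical noise. \qed

\subsection{Calculation of the optimal design (Proof of Lemma~\ref{l:design})}

The set $\mathcal J$ is compact and convex, and it contains a positive definite matrix. The function $\tr(WJ^{-1})$ tends to infinity as $J$ approaches a singular matrix. Its second derivative in a symmetric direction $X\ne0$ is $2\tr(WJ^{-1}XJ^{-1}XJ^{-1})>0$. So the minimizer exists and is unique.

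If $\{a(e)\}=A\Sp$, then $\mathcal J=\{APA^T:P\succeq0,\ \tr P=1\}$. For $J=APA^T\succ0$ we have $\tr(WJ^{-1})=\tr(M^2P^{-1})$. By the Cauchy--Schwarz inequality,
\[
(\tr M)^2=\bigl(\tr(MP^{-1/2}P^{1/2})\bigr)^2\le\tr(M^2P^{-1})\,\tr P .
\]
Equality holds at $P=M/\tr M$, which gives all the stated formulas. \qed

\subsection{Comparison of covariance matrices (Proof of Lemma~\ref{l:compare})}

Let $e$ be uniform on $\Sp$, and let $J_0=\E[a(e)a(e)^T]\in\mathcal J$. Since $\E[ee^T]=I/d$,
\[
0\preceq\E\bigl[(a(e)-dG^Te)(a(e)-dG^Te)^T\bigr]=J_0-dG^TG .
\]
Hence $V_{\rm avg}\succeq J_0^{-1}$, and so $\tr(WV_{\rm avg})\ge R_W$.

For spherical noise, $\tr(WV_{\rm avg})=d\tr(M^2)$ and $R_W=(\tr M)^2$. Their ratio lies in $[1,d)$. It equals $1$ only if $M$ is a multiple of $I$, that is, if $W$ is a multiple of $H^2$. It tends to $d$ as $H^{-1}$ approaches a matrix of rank one.

Finally, take $d=2$, $H=\diag(1,\sigma)$ and $\xi\sim\mathcal N(0,H^2)$. Then $a(e)=\sqrt{2/\pi}\,He/\|He\|$, so Lemma~\ref{l:design} gives $R_I=2\pi$ for every $\sigma>0$. By symmetry $G$ is diagonal, and bounded convergence gives
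\[
G_{22}=\sqrt{2/\pi}\;\E\,\frac{\sigma\langle e,b_2\rangle^2}{\|He\|}\to0\qquad(\sigma\downarrow0).
\]
Therefore $\tr V_{\rm avg}\ge1/(2G_{22}^2)\to\infty$. \qed

\end{document}
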